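# Plasticity-driven transitions in the basin of attraction of a Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Hopfield network of graded neurons whose fixed couplings are supplemented by an online Hebbian trace of strength $k$. We determine how the largest retrievable load $\alpha_{\max}$ scales with the overlap $M^0$ of a weak random cue. The network size tends to infinity first, the static gain exceeds one, and retrieval means reaching a fixed overlap threshold within $1/M^0$ steps. We prove that the scaling changes at two strengths $k_b<k_i$, both defined by low-dimensional equations. For $k<k_b$, $\alpha_{\max}$ is of order $(M^0)^{4/3}$; in an explicit window just below $k_b$ this is proved only for small thresholds. For $k_b<k<k_i$, bistable neurons pin the initial crosstalk and $\alpha_{\max}$ falls to order $(M^0)^2$. For $k>k_i$ and gain at most $5/2$, the cue is imprinted and weak cues fail at every load. For gain near one, a suitable strength outperforms the nonplastic network by a factor that diverges as the gain tends to one. For weak cues, useful plasticity therefore ends at the onset of bistability, strictly before cue imprinting begins.

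## I. Introduction

An associative memory is judged by how many patterns it holds and by how poor a cue it can complete. For fixed Hebbian couplings, the first question belongs to equilibrium theory [1,2]. The second is dynamical. It has been approached through exact calculation of the first steps [3], approximate closures [4], rigorous bounds on the radius of attraction [5], and numerical solution of dynamical mean-field theory (DMFT) [6,7].

The problem changes when the synapses move during retrieval. Dong and Hopfield studied coupled neural and Hebbian dynamics [8], and Clark and Abbott developed its DMFT for random background couplings [9]. For stored patterns, Del Gaudio, Ghimenti and Ganguli found that plasticity barely moves the static capacity but can trap a transient retrieval state [10].

The closest work is that of Hara and Kabashima [11]. They computed numerically the largest load $\alpha_{\max}$ retrievable from a cue of overlap $M^0$ and found an optimal plasticity strength. They attributed the benefit to self-feedback that holds each neuron on one branch of a multivalued response, and the loss at large strength to imprinting of the cue. They left an analytical description of the optimum as an open problem.

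We address this problem in the weak-cue limit $M^0\to0$, for static gain above one and with retrieval defined by first passage within $1/M^0$ steps. Theorem 1 shows that plasticity changes the scaling exponent of the basin. The order of $\alpha_{\max}$ is $(M^0)^{4/3}$ below a strength $k_b$ and $(M^0)^2$ above it. The first statement is restricted to small success thresholds in a window below $k_b$. At a larger strength $k_i$, and for gain at most $5/2$, $\alpha_{\max}$ drops to zero. The middle phase is a failure mode distinct from imprinting: the network forgets the cue but freezes the crosstalk that the cue produced. Theorem 2 proves, for gain near one, that intermediate plasticity does enlarge the basin, by an arbitrarily large factor.

Several ingredients come from earlier work. The DMFT equations are those of Ref. [11], and their validity at fixed times follows from Han's theorem [12]. The static equations defining $k_b$ are a zero-load limit of the cavity equations of Ref. [10]. The balance behind the exponent $4/3$ can be read off the unstable branch of the equations of Ref. [2]. The corresponding upper bound, Lemma 2, follows the method used for first-order algorithms in Refs. [13–15]. Our contribution is the dependence on plasticity.

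Section II defines the model, and Sec. III establishes structural properties of its DMFT. Section IV gives the main results, and Sec. V discusses their scope. The longer proofs are in Appendices A–F.

## II. Model Setup

The network has $N$ neurons with outputs $\phi_i^t=\tanh x_i^t$ and evolves by

$$
\begin{aligned}
x_i^{t+1}&=(1-\gamma)x_i^t+\gamma\sum_{j\ne i}(J_{ij}+A_{ij}^t)\phi_j^t,
&J_{ij}&=\frac gN\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu,\\
A_{ij}^{t+1}&=\rho A_{ij}^t+\frac\beta N\phi_i^t\phi_j^t,
&\beta&=k(1-\rho).
\end{aligned}\tag{1}
$$

The $\xi_i^\mu$ are independent uniform signs, and $P/N\to\alpha>0$. Initially $A^0=0$ and $x_i^0=c\,\sigma_i\xi_i^1$, where the $\sigma_i$ are independent signs of mean $M^0>0$.

This is the model of Ref. [11] with the states multiplied by the slope $c$. Our $g$ and $k$ are their $cg$ and $ck_A$, so their simulations have $\gamma=0.1$, $\rho=0.99$, $c=2$ and $g=2.4$. Throughout we assume
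$$0<\gamma,\rho<1,\qquad c>0,\qquad g>1,\qquad k\ge0 .$$

Let $M^t$ be the large-$N$ limit of $N^{-1}\sum_i\xi_i^1\operatorname{sign}x_i^t$. For a fixed threshold $M_{\rm th}\in(0,1)$, define

$$
\alpha_{\max}(k;M^0)=\sup\{\alpha>0:\ M^t\ge M_{\rm th}\text{ for some }t\le1/M^0\},\tag{2}
$$

with $\sup\emptyset=0$. Reference [11] uses a fixed evaluation time. We let the deadline grow because weaker cues need more time.

We write
$$\varepsilon=M^0+\sqrt\alpha,\qquad\theta_0=M^0/\sqrt\alpha .$$
The letters $C$ and $\kappa$ denote large and small positive constants, independent of $\alpha$, $M^0$ and $t$. Terms $o(1)$ vanish as $\varepsilon\to0$, uniformly on the time range considered.

## III. DMFT Analysis

We first recall the effective process. We then show that all its kernels are nonnegative, which allows comparison arguments over long times.

### A. Effective Single-Site Process

Take $\xi_i^1=1$ by a gauge transformation. The effective process [11] starts from $x^0=c\sigma$ and obeys

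$$
x^{t+1}=(1-\gamma)x^t+\gamma\Big(y^t+O^t+\sum_{s<t}K(t,s)\phi^s\Big),\quad
y^t=a^t+\eta^t,\quad O^t=\sum_{s<t}\Lambda(t,s)\phi^s. \tag{3}
$$

Here $\phi^t=\tanh x^t$, and $\eta$ is a centered Gaussian process independent of $\sigma$. The equations close through

$$
\begin{gathered}
a^t=g\langle\phi^t\rangle,\quad Q(t,s)=\langle\phi^t\phi^s\rangle,\quad
G(t,s)=\langle\partial\phi^t/\partial y^s\rangle,\quad R=(I-gG)^{-1},\\
K(t,s)=\beta\rho^{t-1-s}Q(t,s),\quad\Lambda=\alpha g(R-I),\quad
\langle\eta\eta^{\mathsf T}\rangle=\alpha g^2RQR^{\mathsf T}.
\end{gathered}\tag{4}
$$

To justify this limit we use Ref. [12, Definition 2.3 and Theorem 2.4]. Let $W$ be a symmetric $n\times n$ matrix with independent centered entries of sub-Gaussian norm $O(n^{-1/2})$. Let $z^t=WF_t(z^{<t})+\tilde F_t(z^{<t})$, where $z^0$ is bounded and independent of $W$, and the maps act row by row with bounded values at zero and bounded derivatives of orders one to three. At fixed times, finitely many rows then behave asymptotically as independent solutions of the recursion in which $(WF_t)_i$ is replaced by
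$$Z_i^t+\sum_{s<t}F_{s,i}\sum_j\mathbb EW_{ij}^2\;\mathbb E[\partial F_{t,j}/\partial Z_j^s].$$
Here $Z_i$ is centered Gaussian with covariance $\sum_j\mathbb EW_{ij}^2\,\mathbb E[F_{t,j}F_{s,j}]$.

Take $W$ with off-diagonal block $(\xi_i^\mu/\sqrt N)_{\mu\ge2}$, and freeze the overlap and the correlations in Eq. (1) at their values in Eq. (4). The theorem gives Eq. (3). Since $\|J\|=O(1)$ with probability tending to one, induction on $t$ shows that freezing changes $x^t$ by $o(\sqrt N)$ in Euclidean norm. For $t\ge1$, $x^t$ has no atom, because it is strictly increasing in the Gaussian variable $\zeta$ of Sec. III C. Hence the readout overlap converges in probability to $M^t=\langle\operatorname{sign}x^t\rangle$.

### B. Positivity

With the kernels held fixed, write $\phi^t=\Phi^t(\sigma,y)$. This function is odd in $(\sigma,y)$. Let $\|\cdot\|$ be the $L^2$ norm, and let $\Pi$ be the orthogonal projection onto affine functions of $\eta$. The process $w=(g\sqrt\alpha)^{-1}(I-gG)\eta$ has covariance $Q$.

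For a sequence $\omega$, put $\bar\omega^t=\gamma\sum_{s<t}(1-\gamma)^{t-1-s}\omega^s$. Call $\omega$ a *supersolution* if $\omega^0>0$ and $\omega\ge gG\omega$.

**Lemma 1.** The entries of $a,Q,G,R,K,\Lambda$ are nonnegative, and $\Phi^t$ is nondecreasing in every argument. For any $|Y|\le1$,

$$
y^t=g\Pi\phi^t+g\sqrt\alpha\,w^t,\qquad
\|y^t\|\le g\|\phi^t-Y\sigma\|+g\varepsilon,\qquad
\|O^t\|\le\sqrt\alpha\,\|\eta^t\|. \tag{5}
$$

Every supersolution is positive and satisfies

$$
R(t,s)\le\omega^t/\omega^s,\qquad(\Lambda\omega)^t\le\alpha gt\,\omega^t, \tag{6}
$$
$$
\omega^t\ge g[1-Q(t,t)]\bar\omega^t,\qquad
\bar\omega^{t+1}\ge\big(1-\gamma+\gamma g[1-Q(t,t)]\big)\bar\omega^t. \tag{7}
$$

Finally, if $U$ is a linear function of $\eta$ and $a^s\le\langle U\eta^s\rangle$ for all $s<t$, then

$$
M^t\le M^0+\|U\|. \tag{8}
$$

*Proof.* Suppose that nonnegativity holds before time $t$. Then $\Phi^0,\dots,\Phi^t$ are nondecreasing, so row $t$ of $G$, $R$ and $\Lambda$ is nonnegative. Monotonicity and oddness give $a^t\ge0$. By Pitt's theorem [16], nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. This remains true after adjoining the independent variable $\sigma$. Thus $Q(t,s)\ge\langle\phi^t\rangle\langle\phi^s\rangle\ge0$, which closes the induction.

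Gaussian integration by parts gives $\Pi\phi^t=\langle\phi^t\rangle+(G\eta)^t$. With $\Pi\sigma=M^0$, this proves the first two parts of Eq. (5). Also $\|\alpha g(R\phi)^t\|=\sqrt\alpha\|\eta^t\|$, and deleting the term $s=t$ can only reduce this norm.

Equation (6) follows by induction from $R=I+gGR$. Discarding the feedback terms in Eq. (3) gives $(G\omega)^t\ge\langle1-(\phi^t)^2\rangle\bar\omega^t$, which yields Eq. (7) and positivity.

For Eq. (8), raise $a$ to $\langle U\eta\rangle$. The law of $(\sigma,y)$ is then within total variation distance $(M^0+\|U\|)/2$ of a symmetric law, under which $\operatorname{sign}x^t$ has mean zero. ∎

### C. Signal and Crosstalk

Let $\zeta=\eta^0/\|\eta^0\|$ be the normalized crosstalk produced by the cue. Define
$$b^t=\langle\zeta\eta^t\rangle,\qquad\eta_\perp^t=\eta^t-b^t\zeta,\qquad\theta^t=a^t/b^t .$$
The ratio $\theta^t$ starts at $\theta_0$. Since $\langle\zeta w^t\rangle=\langle\sigma\phi^t\rangle\ge0$,

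$$
b^t=g\langle\zeta\phi^t\rangle+g\sqrt\alpha\langle\sigma\phi^t\rangle
=g(Gb)^t+g\sqrt\alpha\langle\sigma\phi^t\rangle, \tag{9}
$$

so $b$ is a supersolution. Put $w_\perp^r=w^r-\langle\zeta w^r\rangle\zeta$, whose norm is $\min_Y\|\phi^r-Y\sigma\|$. Equation (6) gives, for $s\le t$,

$$
|\eta_\perp^s|\le\Xi^tb^s,\quad
\Xi^t:=g\sqrt\alpha\sum_{r\le t}\frac{|w_\perp^r|}{b^r},\qquad
\sum_{r<t}\Lambda(t,r)\le\alpha gb^t\sum_{r<t}\frac1{b^r}. \tag{10}
$$

Both $\eta_\perp$ and $\Xi$ are independent of $\zeta$.

### D. An Upper Bound for All Strengths

Fix a time $T$. For $F\in L^2$, let $\iota_TF$ be the linear combination of $w^0,\dots,w^T$ satisfying $\langle(\iota_TF)w^s\rangle=\langle F\phi^s\rangle$ for $s\le T$. Since $w$ and $\phi$ have the same Gram matrix, $\|\iota_TF\|$ is the norm of the projection of $F$ onto the span of $\phi^0,\dots,\phi^T$.

**Lemma 2.** If $M^0$ is small and $\alpha\ge2(M^0)^{4/3}$, then $M^t\le M^0+(M^0)^{1/3}$ for all $k$ and $t$.

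*Proof.* Write $M=M^0$. Suppose $a^s=\langle U\eta^s\rangle$ for $s<t$, where $U$ is linear in $\eta^{<t}$ and $S=\|U\|^2\le M^{2/3}$. For $t=0$ take $U=0$.

For $s\le t$ we have $a^s-g(Ga)^s=g\langle(1-U)\phi^s\rangle$. Thus $U'=\alpha^{-1/2}\iota_t(1-U)$ represents $a^s$ in the same way for all $s\le t$.

Let $F(\sigma,y)$ be a linear combination of $\Phi^0,\dots,\Phi^t$, and let $\langle\cdot\rangle_0$ denote the average with $\sigma$ unbiased. A Gaussian shift gives $\langle(1-U)F\rangle=\langle(1+M\sigma)D\,F(\sigma,\eta)\rangle_0$, where

$$
D=(1+S-U)e^{U-S/2}=\sum_{n\ge0}\frac{1-n}{n!}S^{n/2}\mathrm{He}_n(U/\sqrt S). \tag{11}
$$

Only the odd part of $(1+M\sigma)D$ contributes. Its squared norm is $(\tfrac23S^3+M^2)(1+O(S^2))$. Since $F^2$ is even, we also have $\langle F^2\rangle\ge(1-M)e^{-S/2}\langle F(\sigma,\eta)^2\rangle_0$. For small $M$ it follows that $\alpha\|U'\|^2\le2M^2$, so $\|U'\|^2\le M^{2/3}$. Induction and Eq. (8) finish the proof. ∎

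## IV. Main Results

### A. Fixed-Point Structure and Critical Strengths

For $\Gamma\ge0$ and $h>0$, let $f_\Gamma(h)$ be the unique positive root of $u=\tanh(h+\Gamma u)$, and extend $f_\Gamma$ as an odd function. With $\zeta$ standard normal, define $b_\Gamma>0$ and $q_\Gamma$ by

$$
b_\Gamma=g\langle\zeta f_\Gamma(b_\Gamma\zeta)\rangle,\qquad
q_\Gamma=\langle f_\Gamma(b_\Gamma\zeta)^2\rangle. \tag{12}
$$

When $\Gamma=kq_\Gamma$, these equations describe a state driven by crosstalk alone, with plastic self-feedback $\Gamma$. A single neuron is bistable if $\Gamma>1$. We set

$$
k_b=\max_{0\le\Gamma\le1}\frac{\Gamma}{q_\Gamma},\qquad
k_r=\frac1{u_r^2},\quad\text{where }u_r=\tanh[(g+1)u_r]>0. \tag{13}
$$

Thus $k_b$ marks bistability in the crosstalk state, and $k_r$ marks it in the retrieval state. Both depend only on $g$.

Imprinting is governed by the dynamics of the cue without $J$:

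$$
X^{t+1}=(1-\gamma)X^t+\gamma A^t\tanh X^t,\quad
A^{t+1}=\rho A^t+\beta\tanh^2X^t,\quad(X^0,A^0)=(c,0). \tag{14}
$$

Let $k_i=\sup\{k:X^t\to0\}$. Appendix A proves the following.

**Lemma 3.** We have $1<k_r\le k_b\le1+1/g<2<k_i<\infty$. If $k<k_i$, then $X^t\to0$. If $k>k_i$, then $X^t$ tends to the largest root $X_+$ of $X=k\tanh^3X$. If also $g\le5/2$, then $(g+k)\operatorname{sech}^2X_+<1$.

### B. Scaling of the Basin of Attraction

**Theorem 1.** Fix the model parameters and $M_{\rm th}\in(0,1)$. The following hold for all sufficiently small $M^0$.

1. Let $0\le k<k_b$. If $k\ge k_r$, assume also that $M_{\rm th}\le M_*$, a positive constant depending on the model parameters. Then
$$\kappa(M^0)^{4/3}\le\alpha_{\max}\le2(M^0)^{4/3}.$$
2. If $k_b<k<k_i$, then
$$\kappa(M^0)^2\le\alpha_{\max}\le C(M^0)^2 .$$
3. If $k>k_i$ and $g\le5/2$, then $\alpha_{\max}=0$.

In the first two cases retrieval succeeds at every positive load below the stated lower bound.

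The mechanism is as follows. For $k<k_i$, the cue fades while signal and crosstalk grow together at a ratio close to $\theta_0$. If the neurons remain monostable, saturation then raises this ratio at a rate of order $\theta^3$, against a loss of order $\sqrt\alpha\,\theta$. If they become bistable, each neuron keeps the sign given to it by the initial crosstalk, and the cubic drive cannot accumulate. Four propositions, proved in Appendices B–E, make this precise.

**Proposition 1.** Let $k<k_i$ and fix $\mu>0$. If $\theta_0\ge\mu$, then $M^t\ge\mathbb P(|\zeta|<\mu/4)-o(1)$ at some time $t\le C\log(1/\varepsilon)$.

**Proposition 2.** Let $k$ and $M_{\rm th}$ be as in Theorem 1(1). There is $\mu$ such that, if $\varepsilon$ is small and $\theta_0\ge\mu\alpha^{1/4}$, then $M^t\ge M_{\rm th}$ at some time $t\le C[\log(1/\varepsilon)+\theta_0^{-2}]$.

**Proposition 3.** Let $k_b<k<k_i$. There is $\kappa_1>0$ such that, whenever $\vartheta=\theta_0+\alpha^{\kappa_1}$ is sufficiently small,
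$$M^t\le C\vartheta\qquad\text{for all }t\le\alpha^{-1/2}e^{\kappa/\vartheta^2}.$$

**Proposition 4.** Let $k>k_i$ and $g\le5/2$. For small $\varepsilon$, we have $|M^t-M^0|\le2\varepsilon^2$ for all $t\le e^{\kappa/\varepsilon^2}$.

*Proof of Theorem 1.* By Lemma 2 we need only consider $\alpha\le2(M^0)^{4/3}$. Then $M^0\le\varepsilon\le C(M^0)^{2/3}$. Proposition 2 gives part 1, with retrieval time $O((M^0)^{-2/3})$. Proposition 4 gives part 3. Proposition 1 with large $\mu$ gives the lower bound in part 2.

In the same range $\alpha\le8\theta_0^4$, so for $\theta_0\le1$, $\vartheta$ is at most a constant times a positive power of $\theta_0$. If $\theta_0$ is below a small constant, the time range of Proposition 3 therefore contains $1/M^0=\alpha^{-1/2}/\theta_0$, and $C\vartheta<M_{\rm th}$. This gives the upper bound in part 2. ∎

The exponents do not depend on the particular deadline. With deadline $(M^0)^{-p}$, for any fixed $p>2/3$, the same argument applies, except that the upper bound in part 2 may gain a factor $\log(1/M^0)$.

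### C. The Optimal Plasticity Strength

By Theorem 1, a fixed strength in the second or third phase is worse, for weak cues, than no plasticity at all. The next result, proved in Appendix F, bounds the useful range from the other side.

**Theorem 2.** Fix $\gamma,\rho,c$ and $M_{\rm th}\in(0,1)$, and let $0\le k_0<1<k_1<1.09$. There are $g_0>1$ and constants $C,\kappa$, independent of $g$, with the following property. For each $g\in(1,g_0)$, each $k\le k_0$ and all sufficiently small $M^0$,
$$
\alpha_{\max}(k;M^0)\le C(g-1)^{2/3}(M^0)^{4/3},\qquad
\alpha_{\max}(k_1;M^0)\ge\kappa(M^0)^{4/3}.
$$

Plasticity thus multiplies the retrievable load by at least a constant times $(g-1)^{-2/3}$. For $g$ near one, the strength $k_1$ outperforms, on sufficiently weak cues, every fixed strength outside $(k_0,k_b]$, with the possible exception of $k_i$ itself.

## V. Summary and Discussion

For weak cues, online Hebbian plasticity produces three regimes. Monostable neurons can slowly separate the target from crosstalk that is initially much larger. Bistable neurons freeze that crosstalk, so the signal must be comparable to it from the start. Still stronger plasticity freezes the cue. Since $k_b<2<k_i$, the middle regime is present for all the parameter values considered here.

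For the parameters of Ref. [11], Lemma 3 places the first transition between $k_A=0.50$ and $k_A=0.71$. That work found an optimum near $k_A=8$ for $M^0=0.5$. The two findings concern different cues. Together they indicate that the multivalued response which protects a good cue obstructs a weak one.

The theorems concern first passage to the threshold, and we have not proved that the overlap stays above it afterward. We have not treated the critical values $k_b$ and $k_i$, or large thresholds for $k_r\le k<k_b$. It also remains open whether the prefactor of $(M^0)^{4/3}$ increases throughout the first phase, which would single out $k_b$ as the weak-cue optimum.

## Appendix A: The Zero-Load Equations

*Proof of Lemma 3.* The function $f_\Gamma$ is increasing and strictly concave on $(0,\infty)$. Hence $\langle\zeta f_\Gamma(b\zeta)\rangle/b$ decreases strictly from a value at least $1$ to $0$. So $b_\Gamma$ exists, is unique, and is continuous in $(\Gamma,g)$.

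For $\Gamma<1$, integration by parts in Eq. (12) gives $1=g\langle v/(1-\Gamma v)\rangle$ with $v=1-f_\Gamma^2$. Jensen's inequality yields $q_\Gamma\ge1-1/(g+\Gamma)$, and hence $k_b\le1+1/g$.

The function $v\mapsto\tanh^2\sqrt v$ is concave, so

$$
\|\tanh x\|\le\tanh\|x\|. \tag{A1}
$$

At $\Gamma=1$ this gives $\sqrt{q_1}\le\tanh[(g+1)\sqrt{q_1}]$. Therefore $k_b\ge1/q_1\ge k_r>1$.

The map (14) is increasing in $X$, $A$ and $k$. The function $X/\tanh^3X$ has a single minimum, equal to $2.01\ldots$, at the root $X=1.419\ldots$ of $\sinh2X=6X$. For smaller $k$, taking upper limits in Eq. (14) gives $X^t\to0$. Thus $k_i>2$.

For $k$ above the minimum there are two positive fixed points $E_-<E_+$. Both coordinates of $E_-=(X_-,A_-)$ decrease strictly with $k$. An orbit that is comparable with $E_-$ and distinct from it becomes strictly so. It then converges to $0$ or $E_+$, by comparison with the monotone orbits starting on the curve $A=k\tanh^2X$. For large $k$ we have $(X^1,A^1)>E_-$, so $k_i<\infty$.

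Consider an orbit that is never comparable with $E_-$. For $t\ge1$ put
$$u=\log(X/X_-),\qquad v=\log(A/A_-),\qquad z=\log(\tanh X/\tanh X_-).$$
Then $uv<0$ and $0<z/u<1$. The next value $u'$ lies between $u$ and $v+z$, and $v'$ lies between $v$ and $2z$. If the signs persist, both moduli decrease. If they switch, $|u'|+|v'|\le(|v|-|z|)+2|z|<|u|+|v|$. So $|u|+|v|$ is a strict Lyapunov function, and the orbit converges to $E_-$.

Now let $k>k'>k_i$. The orbit for $k'$ converges to a point at least $E_-(k')>E_-(k)$. Hence the orbit for $k$ converges to $E_+$. Finally, $X_+\ge1.419$ gives $\operatorname{sech}^2X_+<0.21$ and $k\operatorname{sech}^2X_+=X_+\cosh X_+/\sinh^3X_+<0.43$. These imply the last assertion. ∎

## Appendix B: Fading of the Cue

Let $\mathcal X^t[y]$ solve Eq. (3) with $x^0=0$, without the term $O^t$, and with the actual kernel $K$. Put
$$\Psi^t[y]=\tanh\mathcal X^t[y],\qquad H^t(z)=\Psi^t[zb].$$
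These maps are odd and nondecreasing. Each partial derivative of $\Psi^t$ is a nonnegative combination of products of the factors $\operatorname{sech}^2\mathcal X^s$. Therefore:

> **(C)** On inputs for which all states are nonnegative, the partial derivatives of $\Psi^t$ are nonincreasing in the input. In particular, $H^t$ is concave on $[0,\infty)$.

Say that the dynamics *contracts up to $T$* if $\sum_sK(t,s)\le\Gamma_0<1$ for $t_*\le t\le T$, where $\Gamma_0$ and $t_*$ are constants.

**Lemma 4.** Assume contraction up to $T$. There is $\lambda<1$, with $\lambda^3>\max(\rho,1-\gamma)$, for which the following hold.

(a) If $d,f\ge0$ and $d^{t+1}\le(1-\gamma)d^t+\gamma[f^t+(Kd)^t]$, then for $t\le T+1$,
$$d^t\le C\lambda^{2t}d^0+C\sum_{s<t}\lambda^{2(t-s)}f^s .$$

(b) Let $\alpha T=o(1)$, and let $\omega$ be a supersolution with

$$
\omega^s\le C_1\lambda^{s-t}\omega^t\qquad(s\le t\le T). \tag{B1}
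$$

For $1\le t\le T$ put $\hat\omega=\max_{s<t}\omega^s$. The derivative of $\Phi^t$ of order $j=1,2,3$ in any direction bounded by $\omega$ is at most $C\hat\omega^{j-1}\omega^{t-1}$ in modulus. If also $a^s\le\omega^s$ for $s<t$, then

$$
\big|a^t-g(Ga)^t-gM^0\langle\sigma\phi^t\rangle\big|\le C(\hat\omega^2+M^0)\,\omega^t. \tag{B2}
$$

In (a), $\lambda$ and $C$ depend only on $\gamma,\rho,\Gamma_0,t_*$ and an upper bound on $k$. In (b), $C$ also depends on $C_1$ and an upper bound on $g$.

*Proof.* (a) Since $K(t,s)\le\beta\rho^{t-1-s}$, we can take $\lambda$ so close to one that $1-\gamma+\gamma\sum_sK(t,s)\lambda^{2(s-t)}\le\lambda^2$ for $t\ge t_*$. The response to an impulse then decays at rate $\lambda^2$. The first $t_*$ steps cost a constant factor.

(b) Apply (a) to the modulus $d^t$ of the first derivative of $x^t$, with $f=\omega+\Lambda d$. If $d^s\le B\omega^s$ for $s<t$, Eqs. (6) and (B1) give $d^t\le C(1+\alpha gTB)\omega^{t-1}$. This closes an induction for a large constant $B$. Higher derivatives satisfy the same inequality. Their sources are products of lower derivatives and are bounded by $C\hat\omega^{j-1}\omega^s$.

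The function $\psi(r)=\langle\Phi^t(\sigma,ra+\eta)\rangle_0$ is odd, so $|\psi(1)-\psi'(1)|\le\sup|\psi'''|\le C\hat\omega^2\omega^t$. Restoring the bias of $\sigma$ gives
$$\langle\phi^t\rangle=\psi(1)+M^0\langle\sigma\phi^t\rangle+O(M^0\omega^t),\qquad(Ga)^t=\psi'(1)+O(M^0\omega^t).$$
Equation (B2) follows. ∎

**Lemma 5.** Let $k<k_i$, and fix a small $q_0>0$. There is $t_*$ such that the following holds for every small fixed $\delta>0$ and all small $\varepsilon$. The time
$$t_0=\min\{t:(1+\theta_0)b^t\ge\delta\}$$
is of order $\log(1/\varepsilon)$. For $t_*/2\le t\le t_0$ we have $Q(t,t)\le q_0$. For $s<t\le t_0$,

$$
b^s\le Ce^{-\kappa(t-s)}b^t,\quad b^t\le Cb^{t-1},\quad
\|\Xi^t\|\le C\varepsilon t,\quad\theta_0/2\le\theta^t\le2\theta_0. \tag{B3}
$$

The constants in Eq. (B3) do not depend on $\delta$.

*Proof.* Put $Y^t=\tanh X^t$, $d^t=\|x^t-X^t\sigma\|$ and $u^t=\max(\|\phi^t\|,Y^t)$. Subtracting Eq. (14) from Eq. (3) gives
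$$
d^{t+1}\le(1-\gamma)d^t+2\gamma\|y^t\|+\gamma\sum_{s<t}\beta\rho^{t-1-s}\big[(u^s)^2d^t+2u^tu^sd^s\big].
$$
With Eq. (5), this shows that at every fixed time

$$
d^t+\|y^t\|=O(\varepsilon). \tag{B4}
$$

Take $q_0$ so small that $g(1-q_0)>1$ and $12kq_0<1$. Take $t_*$ so large that $12k\rho^{t_*/2-1}<1$ and $Y^t\le\sqrt{q_0}/2$ for $t\ge t_*/2$. Suppose the assertions hold before a time $t\le t_0$.

From time $t_*$ on, the coefficients in the last sum add up to at most $1/2$. Hence
$$d^t\le C\max_{s<t}\|y^s\|\le C(1+\theta_0)\max_{s<t}b^s\le C\delta .$$
This gives the bound on $Q(t,t)$ and contraction up to $t$.

By Eq. (7), $\bar b$ grows geometrically after $t_*$, and $b^t\ge\kappa\bar b^t$. Since $\bar b^{s+1}\ge\gamma b^s$, the first bound in Eq. (B3) follows. The second follows from Eq. (9) and Lemma 4(b) with $\omega=b$, because $\sqrt\alpha\le Cb^0\le Cb^{t-1}$. As $(1+\theta_0)b^0=g\varepsilon\tanh c$, these two bounds determine the order of $t_0$. The third follows from $\|w_\perp^t\|\le d^t\le C(1+\theta_0)b^t$.

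Finally, Eq. (9) and Eq. (B2) with $\omega=2\theta_0b$ give
$$|\theta^t-\theta_0|\le\max_{s<t}|\theta^s-\theta_0|+C\theta_0[(\theta_0b^t)^2+M^0].$$
The errors sum to at most $C\theta_0[\delta^2+\varepsilon\log(1/\varepsilon)]<\theta_0/2$. ∎

We record two consequences. First, $\sum_{r\le t_0}1/b^r\le C/\sqrt\alpha$. By Eq. (10), as long as $b$ stays bounded below after $t_0$,

$$
\sum_s\Lambda(t,s)\le C(\sqrt\alpha+\alpha t)\,b^t. \tag{B5}
$$

Second, Lemma 4(a) gives $|x^s-\mathcal X^s[y+O]|\le C\lambda^{2s}$ for $s\le t_0$. These differences enter later updates through the leak at time $t_0$ and through $K$. Moving them into the input gives

$$
x^t=\mathcal X^t[y+O+e]\quad(t>t_0),\qquad e^s=0\ \ (s<t_0),\qquad|e^s|\le C\varepsilon^\kappa. \tag{B6}
$$

*Proof of Proposition 1.* Suppose $\zeta\ge-\mu/4$. Outside an event of probability $o(1)$, Eqs. (10), (B3) and (B5) give $y^s+O^s\ge\theta_0b^s/5$ for all $s<t_0$. Then $x^{t_0}\ge\gamma\theta_0b^{t_0-1}/5-o(1)>0$. ∎

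## Appendix C: Retrieval with Monostable Neurons

We prove Proposition 2. Fix a constant $\Theta$, large if $k<k_r$ and small otherwise. Proposition 1 covers $\theta_0\ge\Theta/3$, provided that $M_*<\mathbb P(|\zeta|<\Theta/12)$ in the second case. So assume $\theta_0<\Theta/3$.

Let $\tau>0$ be a small constant, chosen after all the others except $\mu$. Let $T$ be the first time with $\theta^t>\Theta$, or $\lfloor\tau/\sqrt\alpha\rfloor$ if that is earlier.

**Step 1: a priori bounds.** We show by induction that the following hold up to $T$:

- the dynamics contracts;
- $b$ satisfies Eq. (B1), and $b^t\ge b_->0$ for $t\ge t_0$;
- $\|\Xi^t\|\le\min(1,\Theta)$.

The constants will not depend on $\tau$. The last assertion then follows for small $\tau$ from $\|\Xi^t\|\le g\tau/b_-+o(1)$.

If the assertions hold before a time $t\ge t_0$, Lemma 4(a) and Eq. (B5) give, for every path $a'$ and either value of $\sigma$,

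$$
|\Phi^t(\sigma,a'+\eta)-\Psi^t[a'+\zeta b]|\le C\,\Xi^{t-1}+o(1). \tag{C1}
$$

*Contraction for $k<k_r$.* The number $u=u_r$ satisfies

$$
ku^2<1,\qquad(g+ku^2)u<\operatorname{artanh}u. \tag{C2}
$$

By Eq. (5),
$$
\|x^{t+1}\|\le(1-\gamma)\|x^t\|+\gamma\|\phi^t\|\Big[g(1+\sqrt\alpha)^2+\sum_{s<t}\beta\rho^{t-1-s}\|\phi^s\|^2\Big].
$$
For large $t_*$, Eq. (B4) gives $\|x^t\|\le\operatorname{artanh}u$ on $[t_*/2,t_*]$. Equations (A1) and (C2) propagate this bound to all later times. Thus $\|\phi^t\|\le u$, which gives contraction.

*Contraction for $k_r\le k<k_b$.* Choose $\Gamma_0<1$ with $kq_{\Gamma_0}<\Gamma_0$. For $b_+$ slightly above $b_{\Gamma_0}$, the function $F(z)=f_{\Gamma_0}(b_+z)$ satisfies
$$g\langle\zeta F(\zeta)\rangle<b_+,\qquad k\langle F(\zeta)^2\rangle<\Gamma_0 .$$
We propagate the bounds $b^t\le b_+$, $\sum_sK(t,s)\le\Gamma_0$ for $t\ge t_*$, and $H^t\le F$ on $[0,\infty)$. They hold up to $t_0$ if $q_0$ and $\delta$ are small and $t_*$ is large. Afterward, the bound on $H^t$ follows from the earlier bounds and the identity $\operatorname{artanh}F=b_+z+\Gamma_0F$. Equation (C1) and Lemma 4(a) give $\|\phi^t-H^t(\zeta)\|\le C\Theta+o(1)$. For small $\Theta$, the two strict inequalities then yield the other two bounds at time $t$.

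*Bounds on $b$.* Since $\|y^s\|\le(\Theta+2)b^s$, Lemma 4(a) gives
$$\|x^t\|\le C\lambda^{2t}+C\sum_{s<t}\lambda^{2(t-s)}b^s,\qquad
b^s\le\min\Big\{2g,\ \frac{\bar b^t}{\gamma(1-\gamma)^{t-1-s}}\Big\}.$$
By Eqs. (A1) and (7), $b^t\ge\kappa\bar b^t$. Moreover, for any $q>0$, we have $Q(t,t)\le q$ whenever $t$ exceeds a constant and $\bar b^t$ is below a constant.

Take $q=1-1/g$. Then Eq. (7) shows that $\bar b$ cannot decrease while it is small. Since always $\bar b^{t+1}\ge(1-\gamma)\bar b^t$, we obtain $b_-$. Taking instead $q=(1-\lambda)/\gamma$ shows that $\bar b^{t+1}\ge\lambda\bar b^t$ while $\bar b^t$ is small. This gives Eq. (B1), with a constant that stays bounded as $g\downarrow1$ if the contraction constants do.

**Step 2: the cubic drive.** We claim that for $t_0<t\le T$, $0<\theta\le2\Theta$ and any deterministic path $a'\ge\theta b$,

$$
\langle(1-\theta\zeta)\Phi^t(\sigma,a'+\eta)\rangle\ge\kappa_0\theta^3. \tag{C3}
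$$

Let $\mathcal N$ be the standard normal density, and put $\mathcal D_\theta F=\langle(1-\theta\zeta)F(\zeta+\theta)\rangle$. For $H=H^t$ and $\psi(r)=\langle H(\zeta+r)\rangle$, we have $\mathcal D_\theta H=-\int_0^\theta r\psi''(r)\,dr$. Here
$$
-\psi''(r)=2e^{-r^2/2}\int_0^\infty[-H''(z)]\,\mathcal N(z)\sinh(rz)\,dz .
$$
By (C), $m(dz)=-zH''(z)\,dz$ is a positive measure on $(0,\infty)$ of mass at most one. It satisfies $\int\min(1,1/z)\,m(dz)=H(1)\ge h$, where $h=\tanh(\gamma b_-)$. Hence $m([0,2/h])\ge h/2$. It follows that $\mathcal D_\theta H\ge3\kappa_0\theta^3$, with $\kappa_0$ depending only on $h$ and $\Theta$.

Suppose first that $\theta$ is small. Lower $a'$ to $\theta b$, and lower $\sigma$ to an unbiased sign. The left side of Eq. (C3) is then seen to be at least
$$\mathcal D_\theta F-2\langle(\theta\zeta-1)_+\rangle,\qquad F(z)=\langle\Phi^t(\sigma,zb+\eta_\perp)\rangle_0 .$$
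The function $F-H$ is odd and, by Eq. (C1), bounded by $C\tau+o(1)$. The expansion (11) with $U=\theta\zeta$ has no linear term, so $|\mathcal D_\theta(F-H)|\le(C\tau+o(1))\theta^3$. The Gaussian tail term is at most $\kappa_0\theta^3$ for $\theta$ below a constant $\theta_1$. This proves Eq. (C3) for $\theta\le\theta_1$.

For $\theta\ge\theta_1$, the error in Eq. (C1) costs at most $\kappa_0\theta^3$ if $\tau$ is small. It remains to show that $\mathcal D_\theta F_1\ge0$, where $F_1(z)=\Psi^t[a'-\theta b+zb]-H(z)$. This function is nonnegative and, by (C), nonincreasing on $[0,\infty)$. Hence
$$\mathcal D_\theta F_1\ge F_1(\theta+1/\theta)\,\big[\mathbb P(\zeta\ge-\theta)-\theta\mathcal N(\theta)\big]\ge0 .$$

**Step 3: growth.** For a small constant $\nu$, put $\vartheta_t=\theta_0/3$ for $t\le t_0$ and $\vartheta_{t+1}=\vartheta_t+\nu\vartheta_t^3$ afterward. We show that $\theta^t\ge\vartheta_t$ up to $T$.

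Assume this before $t$, and write $\theta=\vartheta_t\le2\Theta$. Replacing $a$ by $a'=\max(a,\theta b)$ changes the input at time $s$ by at most $\nu\theta^3(t-s)b^s$. By Lemma 4(b), it changes $\phi^s$ by at most $C\nu\theta^3tb^s$. By Eq. (6), it therefore changes $O^s$ by at most $C\nu\theta^3\alpha t^2\le C\nu\theta^3$. Lemma 4(a) now bounds the change of $\phi^t$ by $C\nu\theta^3$. Equations (9) and (C3) give
$$a^t-\theta b^t\ge g\big[(\kappa_0-C\nu)\theta^3-\sqrt\alpha\,\theta\big]\ge0,$$
if $\nu$ is small and $\mu$ is large.

The sequence $\vartheta_t$ exceeds $\Theta$ by time $t_0+C\theta_0^{-2}$. For large $\mu$ this is less than $\tau/\sqrt\alpha$. Thus $\theta^T>\Theta$ and $T\le t_0+C\theta_0^{-2}$.

**Step 4: readout.** Let $k<k_r$. Fix a large $Z$, and take $\Theta\ge1+1/\mathcal N(Z)$. The function $F(z)=\Psi^T[a+zb]$ is nondecreasing.

Suppose $F(-Z)\le0$. Then $F_+$ is a positive mixture of indicators of half-lines starting at or above $-Z$, so $\langle\zeta F\rangle\ge\mathcal N(Z)\langle F_+\rangle$. For small $\tau$, Eq. (C1) would then give $\theta^T\le\Theta$, which is false.

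Hence $F(-Z)>0$, and $F(z)\ge\tanh(\gamma b_-)$ for $z\ge1-Z$. Equation (C1) yields
$$\mathbb P(x^T\le0)\le\mathbb P(\zeta<1-Z)+C\tau+o(1).$$
So $M^T\ge M_{\rm th}$ for large $Z$ and small $\tau$.

If $k\ge k_r$, we instead use
$$\mathcal X^{T+1}[a+zb]\ge\mathcal X^{T+1}[zb]+\gamma a^T\ge\gamma\Theta b_--C\max(-z,0).$$
For small $\tau$, Eq. (C1) makes $M^{T+1}$ at least a positive constant. We take $M_*$ below it. ∎

## Appendix D: Pinning with Bistable Neurons

We prove Proposition 3. Choose $\kappa_1\le1/10$ so small that the error $e$ in Eq. (B6) is $o(\vartheta^2)$. For $t>t_0$,

$$
\phi^t=\Psi^t[(\zeta+\pi)b],\qquad\pi^s=\theta^s+(\eta_\perp^s+O^s+e^s)/b^s. \tag{D1}
$$

We repeatedly use the following fact. If $F$ is nondecreasing and $|F|\le1$, then $\langle(1+|\zeta|)[F(\zeta+h)-F(\zeta-h)]\rangle\le Ch$.

**Step 1: bistability.** By continuity, choose $1<g'<g$ and $k'<k$ with $k'>k_b(g')$. Define odd profiles $U^j=\tanh\underline x^j$ by $\underline x^0(z)=\delta'z$ and
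$$
\underline x^{j+1}=(1-\gamma)\underline x^j+\gamma\Big[g'\langle\zeta U^j\rangle z+k'(1-\rho)\sum_{i<j}\rho^{j-1-i}\langle U^jU^i\rangle U^i\Big].
$$
Inside averages the profiles are evaluated at $\zeta$.

For small $\delta'$ we have $\underline x^1\ge\underline x^0$ on $z\ge0$. By induction the profiles increase with $j$ there. Their limit solves Eq. (12) for $g'$, with $\Gamma=k'q_\Gamma$. The definition of $k_b$ forces $\Gamma>1$.

Take also $\delta'\le\gamma\delta/2$. Suppose that, for $t_0<s<t$,

$$
\langle(1+|\zeta|)\,|\phi^s-H^s(\zeta)|\rangle\le\delta_1, \tag{D2}
$$

where $\delta_1$ is a small constant. The margins $g-g'$ and $k-k'$ absorb the resulting errors in $b^s$ and $Q(r,s)$. Induction therefore gives $\mathcal X^s[zb]\ge\underline x^{s-t_0-1}(z)$ for $z\ge0$ and $t_0<s\le t$.

In particular, $b^s$, $\langle\zeta H^s\rangle$ and $Q(r,s)$ are bounded below after $t_0$. There are also constants $L$, $j_0$ and $\Gamma_1>1$ such that

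$$
\sum_{r=s-L}^{s-1}K(s,r)\ge\Gamma_1\qquad(t_0+j_0\le s<t). \tag{D3}
$$

Choose $x_1>0$ and $\Gamma_2>1$ with $\Gamma_1\tanh x\ge\Gamma_2x$ on $[0,x_1]$. For small $\kappa$ we have $1-\gamma+\gamma\Gamma_2(1+\kappa)^{-L}\ge1+\kappa$. Hence, for $z\ge\vartheta$,
$$\mathcal X^s[zb]\ge\min\{x_1,\kappa\vartheta(1+\kappa)^{s-t_0}\}.$$
Fix $t_1=t_0+\lceil C\log(1/\vartheta)\rceil$ so that the right side equals $x_1$ for $s\ge t_1-L$. Steps 2 and 4 verify Eq. (D2) inductively.

**Step 2: times up to $t_1$.** Here $\|\Xi^t\|\le C\sqrt\alpha\log(1/\alpha)$. Thus $\Xi^t\le\vartheta^2/2$ with probability at least $1-\vartheta^2$. On this event, Eq. (B5) gives $|\pi^s-\theta^s|\le\vartheta^2$ for $s\le t$.

Suppose $\hat\theta=\max_{s<t}\theta^s\le3\vartheta$. On the event for $t-1$, Eq. (D1) places $\phi^t$ between $H^t(\zeta-\vartheta^2)$ and $H^t(\zeta+\hat\theta+\vartheta^2)$. So the left side of Eq. (D2) at time $t$ is at most $C\vartheta$, and
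$$a^t\le g\hat\theta\langle\zeta H^t\rangle+C\vartheta^2,\qquad b^t\ge g\langle\zeta H^t\rangle-C\vartheta .$$
Therefore $\theta^t\le\hat\theta+C\vartheta^2$. Over $C\log(1/\vartheta)$ steps this keeps $\theta^t\le3\vartheta$.

**Step 3: the response after $t_1$.** Let $Z^t(z,v)$ be the value of $\Psi^t$ for the input $zb^s$ at times $s\le t_1$ and $(z+v^s)b^s$ at later times. Put $\nu_0=\min\{1,(\Gamma_2-1)x_1/(2g)\}$. If $z\ge\vartheta$ and $v\ge-\nu_0$, Eq. (D3) keeps all states from time $t_1-L$ on at or above $x_1$. So (C) applies to these inputs.

Fix $\nu\le\nu_0/2$. For $|v|\le\nu$, the derivative $\partial Z^t/\partial v^s$ is at most its value $D_s(z)$ at $v\equiv-\nu$. Put $D=\sum_sD_s$. Concavity in a common shift of $v$ gives $D\le2/\nu_0$. For $z\ge2\nu$, property (C) also gives $D(z)\le(H^t)'(z-\nu)$. Consequently, for $\vartheta\le\nu$,

$$
\langle D(|\zeta|);|\zeta|\ge\vartheta\rangle
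\le\langle\zeta H^t\rangle-2\mathcal N(1)H^t(\nu)+\frac{4\nu}{\nu_0}
\le\langle\zeta H^t\rangle-\kappa_2. \tag{D4}
$$

The last inequality holds for a small constant $\nu$, since $H^t(\nu)\ge\tanh x_1$. Thus a fixed fraction of the response to crosstalk is insensitive to inputs arriving after $t_1$.

**Step 4: long times.** Let $\mathcal E_t$ be the event that $\Xi^{t_1}\le\vartheta^2/2$ and $|a^s+\eta_\perp^s|\le\nu b^s$ for $t_1<s<t$. It is independent of $\zeta$. For a large constant $B$, assume Eq. (D2) and, for $s<t$,

$$
\theta^s\le B\vartheta,\quad\|\eta_\perp^s\|\le B\vartheta b^s,\quad
\sum_r\Lambda(s,r)\le C\sqrt\alpha,\quad\mathbb P(\mathcal E_t^c)\le2\vartheta^2. \tag{D5}
$$

Below, $C$ is independent of $B$, and $\vartheta$ is small depending on $B$.

Let $v^s$ be $(a^s+\eta_\perp^s)/b^s$ clipped to $[-\nu,\nu]$, and put $\tilde\phi=Z^t(\zeta,v)\mathbf 1\{|\zeta|\ge\vartheta\}$. On $\mathcal E_t$, the output $\phi^t$ lies between $Z^t(\zeta-4\vartheta,v)$ and $Z^t(\zeta+4\vartheta,v)$. Hence, on $\mathcal E_t$, the $\zeta$-average of $(1+|\zeta|)|\phi^t-\tilde\phi|$ is at most $C\vartheta$.

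For $|\zeta|\ge\vartheta$ we also have $|\tilde\phi-H^t(\zeta)|\le\sum_sD_s(|\zeta|)|v^s|$. So the left side of Eq. (D2) at time $t$ is at most $CB\vartheta\le\delta_1$, and
$$b^t\ge g\langle\zeta H^t\rangle-CB\vartheta .$$

By oddness, $\langle\tilde\phi\rangle$ would vanish if $a$ were replaced by zero in $v$. The mean value theorem and Eq. (D4) therefore bound it by $(\langle\zeta H^t\rangle-\kappa_2)B\vartheta$. Gaussian integration by parts gives the same bound on $\langle U\tilde\phi\rangle$ for any linear function $U$ of $\eta_\perp$ with $\|U\|=1$. Replacing $\tilde\phi$ by $\phi^t$ costs $C\vartheta$ in both cases. By Eq. (5),
$$
\max\{a^t,\|\eta_\perp^t\|\}\le g(\langle\zeta H^t\rangle-\kappa_2)B\vartheta+C\vartheta\le B\vartheta b^t
$$
for large $B$. This proves the first two parts of Eq. (D5) at time $t$.

Step 2 gives $\langle\sigma\phi^{t_1}\rangle\le C\vartheta$. By positivity and the lower bound on $Q$,
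$$
\kappa\sqrt\alpha\sum_{r>t_1}R(t,r)\le g\sqrt\alpha\sum_rR(t,r)Q(r,t_1)
=b^t\langle\sigma\phi^{t_1}\rangle+\langle w^{t_1}\eta_\perp^t\rangle\le CB\vartheta .
$$
Together with Eq. (6) for $r\le t_1$, this proves the third part.

Finally, insert this row-sum bound in $\eta_\perp=g\sqrt\alpha Rw_\perp$. For every $h>0$ and $t_1<s\le t$,
$$
\frac{|\eta_\perp^s|}{b^s}\le\Xi^{t_1}+CB\vartheta h+C\sqrt\alpha\sum_{t_1<r\le t}(|w_\perp^r|-h)_+ .
$$
Choose $h$ so that the middle term equals $\nu/4$. The last term has mean at most $C\sqrt\alpha\,te^{-h^2/2}$. Markov's inequality gives $\mathbb P(\mathcal E_{t+1}^c)\le2\vartheta^2$ for $t\le\alpha^{-1/2}e^{\kappa/\vartheta^2}$.

This closes the induction. Equation (8) with $U=B\vartheta\zeta$ gives $M^t\le M^0+B\vartheta$. ∎

## Appendix E: Imprinting of the Cue

We prove Proposition 4. Let $\underline X^t$ solve Eq. (14) with slightly smaller parameters $k'<k$ and $c'<c$, and put $\chi_t=\operatorname{sech}^2\underline X^t$. By Appendix A we can choose them so that $\inf_t\underline X^t>0$ and $(g+k)\lim\chi_t<1$.

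For a small constant $\nu$, let $\mathcal E_t$ be the event that $|y^s|\le\nu$ for all $s<t$. We prove by induction that $\mathbb P(\mathcal E_t^c)\le\varepsilon^2$, and that $\sigma x^s\ge\underline X^s$ on $\mathcal E_t$ for $s\le t$.

These hypotheses give $Q(t,s)\ge\tanh\underline X^t\tanh\underline X^s-2\varepsilon^2$ and $\langle\sigma\phi^s\rangle\ge\kappa$. Since $\langle\sigma O^t\rangle\le C\sqrt\alpha$, they also give $\sum_s\Lambda(t,s)\le C\sqrt\alpha$. The margin $c-c'$ absorbs the input at the first step, and $k-k'$ absorbs it afterward. Hence $\sigma x^{t+1}\ge\underline X^{t+1}$ on $\mathcal E_{t+1}$.

The same lower bound holds for the solution $x_*$ of Eq. (3) with $\sigma=1$, $y=O=0$ and the actual kernel $K$. Put $d^t=\|(x^t-\sigma x_*^t)\mathbf 1_{\mathcal E_t}\|$. Equation (5) gives $\|y^t\|\le g\chi_td^t+C\varepsilon$, and therefore
$$
d^{t+1}\le(1-\gamma)d^t+\gamma\Big[g\chi_td^t+\sum_{s<t}\beta\rho^{t-1-s}\chi_sd^s+C\varepsilon\Big].
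$$
The sum of the coefficients of $d$ has a limit below one. So $d^t\le C\varepsilon$ and $\|y^t\|\le C\varepsilon$.

A Gaussian union bound now gives $\mathbb P(\mathcal E_{t+1}^c)\le2(t+1)e^{-2\kappa/\varepsilon^2}\le\varepsilon^2$ for $t\le e^{\kappa/\varepsilon^2}$. On $\mathcal E_t$ we have $\operatorname{sign}x^t=\sigma$, which proves the claim. ∎

## Appendix F: Gain Close to One

We prove Theorem 2. In this appendix $C$ and $\kappa$ are independent of $g$, while $o(1)$ terms may depend on it.

**Upper bound.** Let $k\le k_0$ and $T=\lfloor1/M^0\rfloor$. By Lemma 2 it suffices to exclude
$$B(g-1)^{2/3}(M^0)^{4/3}\le\alpha\le2(M^0)^{4/3}$$
for a large constant $B$. In this range $\theta_0=o(1)$ and $\alpha T=o(1)$.

Since $\iota_T$ has norm at most one, the equation $U=2\theta_0\zeta+\frac12\iota_TU$ has a solution with $\|U\|\le4\theta_0$. By Eq. (5), the sequence $\ell^t=\langle U\eta^t\rangle$ satisfies

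$$
\ell^t=g\big(1+\tfrac12\sqrt\alpha\big)(G\ell)^t+2gM^0\langle\sigma\phi^t\rangle,\qquad
\ell^t\le4\theta_0\|\eta^t\|. \tag{F1}
$$

In particular, $\ell$ is a supersolution.

Put $u^2=2(g-1)/(1-k_0)$, and let $t'$ be large, depending on $g$. We prove together that $a^t\le\ell^t$ for $t\le T$ and that $\|\phi^t\|\le u$ for $t'/2\le t\le T$.

Equation (B4) gives the second bound up to $t'$. At a later time, the induction hypotheses show that $\bar y^t$ is Gaussian with mean $o(1)$ and norm at most $gu+o(1)$. Hence
$$
\|\phi^t\|\le\|\tanh(gu\zeta)\|+ku^3+r=gu-(1-k)u^3+O(u^5)+r,
$$
where $r$ is arbitrarily small for large $t'$ and small $\varepsilon$. The right side is less than $u$ when $g$ is near one.

Thus $\|\phi^t\|\le\max(\tanh X^t,u)+o(1)$ and $\|\eta^t\|\le Cu$. This gives contraction and, through Eq. (7), the bound (B1) for $\ell$, both with constants independent of $g$. Comparing Eq. (B2) with Eq. (F1) yields
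$$
\ell^t-a^t\ge\Big[\tfrac13\sqrt\alpha-C(g-1)\theta_0^2-CM^0\Big]\ell^t\ge0
$$
for large $B$. The induction closes, and Eq. (8) gives $M^t\le M^0+4\theta_0<M_{\rm th}$.

**Lower bound.** Let $k=k_1$. At $g=1$, Eq. (13) gives $k_r=1.0907\ldots$. Hence a single $u$ satisfies Eq. (C2) for all $g$ near one. The contraction constants in Appendix C, and the constant in Eq. (B1), are therefore independent of $g$. The remaining task is to make $b_-$ independent of $g$.

We claim that there is a constant $b_1$ such that, on the time range of Appendix C,

$$
t\ge t_0\ \text{ and }\ \bar b^t\le b_1\quad\Longrightarrow\quad b^t\ge g\bar b^t. \tag{F2}
$$

Write $h=\bar b^t$. By Step 1 of Appendix C, $h$ is bounded below for fixed $g$, so $o(1)$ terms are negligible compared with $h^3$. Equation (B1), Lemma 4(a) and Gaussian moment bounds show that $x^s$ has $L^6$ norm at most $C\lambda^{s-t}h+C\lambda^{2s}+o(1)$ for $s\le t$.

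Fix a window $t-L\le s\le t$. The plastic field and the nonlinear part of $\tanh$ are cubic, so $\|\phi^s-\bar y^s\|\le C_Lh^3$ there. Equation (5) then gives
$$\|\bar y^{s+1}-\bar y^s\|=\gamma\|y^s-\bar y^s\|\le C_L(g-1+h^2)h .$$
Since $\langle\zeta\bar y^t\rangle=h$, the ratios $Q(r,s)/Q(t,t)$ and $\bar b^s/h$ equal $1+O_L(g-1+h^2)$ throughout the window.

Now keep the terms with zero or one plastic feedback in the derivative of Eq. (3):
$$
\frac{b^t}g\ge[1-Q(t,t)]h+\gamma\!\!\sum_{t-L\le s<r<t}\!\!(1-\gamma)^{t-1-r}K(r,s)\,[1-Q(t,t)-Q(s,s)]\,\bar b^s .
$$
Take $L$ large, and then $g-1$ and $h$ small. The ratio of the last term to $Q(t,t)h$ is then arbitrarily close to $k_1>1$. This proves Eq. (F2).

By Eq. (F2), $\bar b$ reaches $b_1$ at a time $t_2$ with $t_2-t_0$ bounded for fixed $g$. It then stays above $(1-\gamma)b_1$. So $b_-$ is independent of $g$ from time $t_2$ on.

Take $\theta_0=\mu\alpha^{1/4}$, which is $o(1)$. Over the boundedly many additional steps, Eq. (B2) with $\omega=3\theta_0b$ keeps $\theta_0/3\le\theta^s\le3\theta_0$, and $\|\Xi^{t_2}\|=o(1)$. Steps 2–4 of Appendix C now apply with $t_2$ in place of $t_0$. Their constants depend only on the contraction constants, Eq. (B1), $\Theta$, $M_{\rm th}$ and $b_-$. Hence $\mu$ can be chosen independently of $g$, and retrieval succeeds at $\alpha=(M^0/\mu)^{4/3}$. ∎
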